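\documentclass[10pt]{article}
\usepackage{geometry, hyperref}
\usepackage{amsmath, amsthm, amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\MM}[1]{\langle #1,#1,#1\rangle}
\newcommand{\brk}{\underline{\operatorname{rk}}}
\newcommand{\ark}{\widetilde{\operatorname{rk}}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\ReLU}{ReLU}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{deff}[lemma]{Definition}
\newtheorem{hyp}{Hypothesis}
\numberwithin{equation}{section}

\title{On the number of layers that Neural Networks need\\ for fast matrix multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:}

\noindent
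The Neural Networks that Romera and B\'arcena-Petisco build from the Strassen algorithm multiply $n\times n$ matrices with a subcubic number of weights, using about $2\log_2 n$ layers. We ask how many layers such savings require. We consider activation functions such as $\ReLU^2$, $\tanh$ or GELU, and networks whose size does not depend on the accuracy. Three layers need $n^3$ weights, whereas four layers need at most $n^{2+\omega/3+o(1)}$, where $\omega$ is the exponent of matrix multiplication. With $L$ layers, at least $(2L)^{-3/2}n^{\omega+(\omega-2)(1-\omega/3)^{L-1}}$ weights are needed. Hence, unless $\omega=2$, no fixed number of layers attains the exponent $\omega$, and $\Theta(\log(1/\eta))$ layers are necessary and sufficient for the exponent $\omega+\eta$. For exact $\ReLU^2$ networks with bounded weights and no biases, the first conclusion holds whatever the value of $\omega$. The main tool is a polynomial speed-up that applies to every bilinear map computed in bounded depth.

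\vspace{.5cm}
\noindent\textbf{Abbreviated title:} Layers and fast matrix multiplication.

\section{Introduction}

The cost of a Neural Network is measured by its weights and by its layers, and a saving in one is often paid for in the other. Matrix multiplication is an example. When two numbers can be multiplied with one hidden layer of fixed size, the definition of the matrix product gives a network with two layers and $O(n^3)$ weights. Romera and B\'arcena-Petisco \cite{RB} use the Strassen algorithm to reach $O(n^{\log_2 7})$ weights, but their network has $2\log_2 n+O(1)$ layers. Their networks for matrix inversion and parametric PDEs inherit this growth.

In this paper we ask which of those layers are necessary. How many are needed to obtain any exponent below $3$? Does some fixed number of layers give the best possible exponent?

\subsection{Our Contribution}

Let $\omega$ be the exponent of matrix multiplication. Let $\omega_L$ be the exponent of the number of weights needed to multiply matrices to arbitrary accuracy with $L$ layers, the output layer included. We show that $\omega_L$ is the same for all the activation functions in Hypothesis \ref{hyp}, and we obtain the following results.

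\begin{itemize}
\item \textbf{The first subcubic depth.} It is exactly four. By Proposition \ref{prop:upper} and Theorem \ref{th:three},
\[
\omega_2=\omega_3=3,\qquad \omega_4\le 2+\frac{\omega}{3}<3 .
\]

\item \textbf{Every depth.} Our main result, Theorem \ref{th:lower}, is the left inequality in
\begin{equation}\label{eq:main}
(\omega-2)\Big(1-\frac{\omega}{3}\Big)^{L-1}\ \le\ \omega_L-\omega\ \le\ (3-\omega)\Big(\frac{2}{\omega}\Big)^{\lfloor L/2\rfloor-1}.
\end{equation}
It assumes neither a recursive structure nor a bound on the magnitude of the weights. It follows from Theorem \ref{th:speedup}, which holds for arbitrary bilinear maps.

\item \textbf{Bounded weights.} The left side of \eqref{eq:main} vanishes if $\omega=2$. Theorem \ref{th:bounded} gives an unconditional gap for a class that contains the $\ReLU^2$ multiplication networks of \cite{RB}.

\item \textbf{Inversion.} Corollary \ref{cor:inv} inverts matrices with a smaller exponent than in \cite{RB} and with a number of layers that does not depend on the dimension.
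\end{itemize}

\subsection{State of the art}

\subsubsection{Neural Networks and Linear Algebra}

Networks of essentially cubic size for the product and the inverse were constructed in \cite{KPRS}, and \cite{RB} lowered the exponent to $\log_27$. Sparse linear systems are treated in \cite{DMU}, and \cite{Kr} translates general real circuits into networks with definable activation functions. These are upper bounds. The approximation of a scalar product by four neurons that we use is from \cite{LTR}.

\subsubsection{Fast Algorithms and Speed-Up Theorems}

The line of work opened by \cite{St69} led to $\omega<2.372$ \cite{ADV}, and the recent preprints \cite{OAI,Pass} give $\omega\le 9/4$. Our proofs do not depend on the latter.

Coppersmith and Winograd \cite{CW} proved that no single bilinear algorithm attains $\omega$. This leaves open whether a family of algorithms of bounded depth attains it in the limit. Strassen \cite{St88} showed that every $N\times N\times N$ tensor has asymptotic rank at most $N^{2\omega/3}$, by slicing three copies of the tensor in three different directions. Lemma \ref{lm:balance} is a weighted version of his idea.

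\subsubsection{Circuits of Bounded Depth}

The closest upper bound is that of Parekh, Phillips, James and Aimone \cite{PPJA}. They merge the levels of a fast algorithm into groups of geometrically decreasing length, and obtain threshold circuits whose exponent approaches that of the algorithm exponentially fast in the depth. Proposition \ref{prop:upper} is their scheme, combined with the usual practice of multiplying the innermost blocks by the definition. The main novelty of our paper lies in the lower bounds.

For every bounded depth, Raz and Shpilka \cite{RS} proved lower bounds that exceed $n^2$ by a slowly growing factor. Raz \cite{Raz} obtained $n^{2+\Omega(1/d)}$ in depth $d$ when the coefficients are bounded. Jukna \cite{Ju}, using a method of Cherukhin \cite{Ch}, proved a cubic bound in depth two with arbitrary Boolean gates. Theorem \ref{th:three} pairs blocks of inputs with blocks of outputs as they do, and gains one layer because a neuron depends on a single affine form. Removing vertices of high degree is a standard device in this area, going back to the graph methods of \cite{Va}. Finally, the preprint \cite{To} announces polynomially superlinear bounds for linear circuits of bounded depth that compute certain Kronecker powers. We know of no earlier lower bound, valid at every fixed depth, that separates the exponent from $\omega$ when $\omega>2$.

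\subsection{Outline}

Section \ref{sec:prel} fixes the notation and reduces the problem to one about graphs. Section \ref{sec:mult} states the results on multiplication, and Section \ref{sec:inv} applies them to inversion and PDEs. Section \ref{sec:concl} lists what remains open. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prel}

\subsection{Tensors}

We write $|\cdot|_\infty$ for the largest absolute value of an entry, $|\cdot|_2$ for the Euclidean norm of the entries and $\|\cdot\|_2$ for the spectral norm.

A \emph{tensor} is a function $T\colon X\times Y\times Z\to\R$, where $X,Y,Z$ are finite sets. Its rank $\rk T$ is the least number of terms $u(x)v(y)w(z)$ that add up to $T$. Its border rank $\brk\,T$ is the least $r$ such that $T$ is a limit of tensors of rank at most $r$. With $\otimes$ denoting the Kronecker product, its asymptotic rank is $\ark\,T=\lim_k(\brk\,T^{\otimes k})^{1/k}$. A \emph{restriction} of $T$ is obtained by applying a linear map in each of the three directions, and this does not increase the rank.

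The tensor of the product of an $a\times b$ matrix $A$ by a $b\times c$ matrix $B$ is denoted by $\langle a,b,c\rangle$. Here $X,Y,Z$ index the entries of $A$, $B$ and $AB$. Up to relabelling, $\langle a,b,c\rangle\otimes\langle a',b',c'\rangle=\langle aa',bb',cc'\rangle$. We use two classical facts, see \cite[Chapters 15 and 20]{BCS}. For every $\beta>\omega$ there is $C_\beta$ such that, for all $m\geq1$,
\begin{equation}\label{eq:omega}
\rk\MM{m}\le C_\beta m^\beta,\qquad \brk\,\MM{m}\ge m^\omega .
\end{equation}
The second inequality is Bini's theorem \cite{Bi}. It applies to real tensors because $\omega$ is the same over $\R$ and over $\mathbb C$.

\begin{deff}
An \emph{$X$-star of size $r$} is a nonzero tensor $u(x)Q(y,z)$, where $Q$ is a matrix of rank $r$. We define $Y$-stars and $Z$-stars in the same way.
\end{deff}

Stars of size $r$ of these three kinds are restrictions of $\langle1,1,r\rangle$, $\langle r,1,1\rangle$ and $\langle 1,r,1\rangle$, respectively.

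\subsection{Matrix Neural Networks}

We use the networks of \cite{RB}. A $\varrho$-\emph{Matrix Neural Network} ($\varrho$-MNN) $\Phi$ with $L$ layers consists of $L$ affine maps between spaces of matrices. After each of the first $L-1$ maps, every entry, or \emph{neuron}, is passed through either $\varrho$ or the identity. The composition is the realization $R(\Phi)$. The number of weights $M(\Phi)$ counts the nonzero coefficients of the affine maps, biases included. The \emph{error} of $\Phi$ as a multiplier of order $n$ is
\[
\sup\big\{|R(\Phi)(A|B)-AB|_\infty : A,B\in\R^{n\times n},\ |A|_\infty,|B|_\infty\le1\big\}.
\]
Other bounded sets of inputs are covered by rescaling.

\begin{hyp}\label{hyp}
The activation function $\varrho\colon\R\to\R$ satisfies:
\begin{enumerate}
\item[(a)] it is definable in an o-minimal expansion of the real field;
\item[(b)] it is $C^2$ near some point $t_0$ with $\varrho''(t_0)\ne0$.
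\end{enumerate}
\end{hyp}

\begin{remark}\label{rm:tame}
Hypothesis \ref{hyp} holds for $t^2$, $\ReLU^2$, $\tanh$, the logistic function, softplus and GELU \cite{Wi,Sp}. The lower bounds use only (a), through three standard facts \cite{vdD}. The function $\varrho$ is $C^2$ outside a finite set. A definable set with empty interior has measure zero. In a definable family of subsets of $\R$, the number of connected components is bounded.
\end{remark}

\begin{deff}
For $L\ge2$, let $M_L^\varrho(n)$ be the least $M$ such that $\varrho$-MNNs with at most $L$ layers and at most $M$ weights achieve arbitrarily small error as multipliers of order $n$. We set
\[
\omega_L=\limsup_{n\to\infty}\frac{\log M^\varrho_L(n)}{\log n}.
\]
\end{deff}

\subsection{Tensors of a Layered Graph}

A \emph{graph of depth $L$} has layers of vertices $V_0=X\sqcup Y$, $V_1,\dots,V_{L-1}$, $V_L=Z$, and each of its edges goes from one layer to the next. The vertices of $V_1,\dots,V_{L-1}$ are \emph{hidden}. A \emph{labelling} assigns a real number $c_{\mu\nu}$ to each edge $\mu\to\nu$, and two real numbers $\tau_\nu,\lambda_\nu$ to each hidden vertex. The value of a path is the product of the numbers $c$ on its edges and the numbers $\tau$ on its interior vertices. Let $\pi(\mu,\nu)$ be the sum of the values of the paths from $\mu$ to $\nu$, with $\pi(\mu,\mu)=1$.

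\begin{deff}
The set $\TT(G)$ consists of the tensors
\begin{equation}\label{eq:T}
T(x,y,z)=\sum_{\nu\text{ hidden}}\lambda_\nu\,\pi(x,\nu)\,\pi(y,\nu)\,\pi(\nu,z)
\end{equation}
given by the labellings of $G$. We denote by $E_L(n)$ the least number of edges of a graph $G$ of depth at most $L$ such that $\MM{n}$ lies in the closure of $\TT(G)$.
\end{deff}

Every output needs an incoming edge, so $E_L(n)\ge n^2$. The definition of the product gives $E_L(n)\le3n^3$ for $L\ge2$.

\begin{proposition}\label{prop:graph}
Suppose that Hypothesis \ref{hyp} is satisfied, and let $L\ge2$ and $n\geq1$. There is $\varepsilon_0>0$ such that every multiplier of order $n$ with at most $L$ layers and error at most $\varepsilon_0$ has at least $E_L(n)$ weights, not counting biases. Moreover,
\begin{equation}\label{eq:equiv}
E_L(n)\le M^\varrho_L(n)\le 19E_L(n).
\end{equation}
In particular, $\omega_L$ does not depend on $\varrho$.
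\end{proposition}

The proof is in Appendix \ref{app:graph}. As in Strassen's elimination of divisions \cite{St73}, we keep the terms of second order at a suitable point: \eqref{eq:T} is the mixed Hessian of a network with graph $G$.

\section{Matrix Multiplication with Few Layers}\label{sec:mult}

We begin with the construction. Let $n\le m_1\cdots m_d$, and pad the matrices with zeros to that order. For $i<d$, fix a bilinear algorithm with $r_i$ multiplications for matrices of order $m_i$. We define a graph of depth $2d$:
\begin{enumerate}
\item Layer $i<d$ splits each current pair of matrices into $m_i\times m_i$ blocks. It forms the $r_i$ pairs of linear combinations of blocks prescribed by the $i$-th algorithm.
\item Layers $d$ and $d+1$ multiply the resulting $r_1\cdots r_{d-1}$ pairs of matrices of order $m_d$ by the definition. Layer $d$ has one vertex for each scalar product, and layer $d+1$ forms the sums.
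\item The last $d-1$ layers recombine the products, in reverse order.
\end{enumerate}
We take $\tau=1$ everywhere, $\lambda=1$ on layer $d$ and $\lambda=0$ elsewhere. After the padded inputs and outputs are deleted, \eqref{eq:T} equals $\MM{n}$. Counting edges gives
\begin{equation}\label{eq:count}
E_{2d}(n)\le 3\sum_{i=1}^{d-1}r_1\cdots r_i\,(m_i\cdots m_d)^2+3r_1\cdots r_{d-1}\,m_d^3 .
\end{equation}

\begin{proposition}\label{prop:upper}
Suppose that Hypothesis \ref{hyp} is satisfied. For every $d\ge1$ we have $\omega_{2d}\le\omega+\Delta_d(\omega)$, where
\[
\frac1{\Delta_d(\beta)}=\frac{(\beta/2)^{d-1}}{3-\beta}+\frac12\sum_{i=0}^{d-2}(\beta/2)^i .
\]
In particular, $\omega_4\le2+\omega/3$, and $\omega_{2d}-\omega\le\min\{(3-\omega)(2/\omega)^{d-1},\,2/(d+1)\}$.
\end{proposition}

\begin{proof}
Let $\omega<\beta<3$ and $\Delta=\Delta_d(\beta)$. Put $t_d=0$, $t_{d-1}=\Delta/(3-\beta)$, and $t_{i-1}=(\beta t_i+\Delta)/2$ for $1\le i<d$. Then $1=t_0>t_1>\dots>t_d$. Choose $m_i=\lceil n^{t_{i-1}-t_i}\rceil$ and $r_i\le C_\beta m_i^\beta$. Up to constants, the $i$-th term of the sum in \eqref{eq:count} is at most $n^{\beta(1-t_i)+2t_{i-1}}=n^{\beta+\Delta}$, and the last term is at most $n^{\beta+(3-\beta)t_{d-1}}=n^{\beta+\Delta}$. We apply \eqref{eq:equiv} and let $\beta\downarrow\omega$.
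\end{proof}

\begin{remark}
The bound of \cite{ADV} gives $\omega_4<2.791<\log_27$, and $\omega\le9/4$ gives $\omega_4\le11/4$. The Strassen algorithm alone is enough to go below $3$. Merging $k$ of its levels produces three coefficient matrices with $12^k$ nonzero entries each. For $2^k$ dividing $n$, the graph of depth four then has $3^{k+1}n^2+3(7/8)^kn^3$ edges, which is $O(n^{2.892})$ when $(24/7)^k$ is of order $n$.
\end{remark}

With one layer less, no saving in the exponent is possible.

\begin{theorem}\label{th:three}
Suppose that Hypothesis \ref{hyp} is satisfied. Then $M_3^\varrho(n)\ge E_3(n)\ge n^3$ for all $n$, and hence $\omega_2=\omega_3=3$. If $\varrho$ is piecewise polynomial with finitely many pieces, there is $c_\varrho>0$ such that every multiplier with at most three layers and error at most $c_\varrho n^{-48}$ has at least $n^3$ weights.
\end{theorem}

\begin{proof}
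Let $G$ have depth $L\le3$, and let $T\in\TT(G)$ satisfy $|T-\MM{n}|_\infty<n^{-2}$. We show that $G$ has at least $n^3$ edges.

Let $x_{ij}\in X$ and $z_{ik}\in Z$ index the entries of $A$ and $AB$. For each row $i$, let $H_i$ be the set of hidden vertices joined by an edge to some $x_{ij}$ or to some $z_{ik}$. Such an edge determines both the hidden vertex and $i$, so $G$ has at least $\sum_i\#H_i$ edges.

Every hidden vertex $\nu$ lies in $V_1$ or in $V_{L-1}$. Thus, if $\nu\notin H_i$, either $\pi(x_{ij},\nu)=0$ for all $j$, or $\pi(\nu,z_{ik})=0$ for all $k$. By \eqref{eq:T}, the $n^2\times n^2$ matrix
\[
\big(T(x_{ij},y,z_{ik})\big)_{(j,k),\;y\in Y}
\]
has rank at most $\#H_i$. Its entries differ from those of the identity by less than $n^{-2}$, so it is invertible. Hence $\#H_i\ge n^2$ for every $i$.

The first statement now follows from Proposition \ref{prop:graph}. For the second, suppose that the network has fewer than $n^3$ weights. Lemma \ref{lm:hessian} applies with $J=O(n^6)$, and for small $c_\varrho$ it provides a tensor $T$ as above, a contradiction.
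\end{proof}

From four layers on, a neuron can be far from both the inputs and the outputs, and this argument fails. We show instead that a computation of bounded depth can be accelerated on Kronecker powers. Put
\[
\kappa_L=\Big(1-\frac\omega3\Big)^{L-1},\qquad\text{so that}\qquad 5^{1-L}\le\kappa_L\le3^{1-L}.
\]

\begin{theorem}\label{th:speedup}
Let $G$ be a graph of depth $L\ge2$ with $E$ edges, and let $\#X,\#Y,\#Z\le N\le E$. Every tensor $T$ in the closure of $\TT(G)$ satisfies
\begin{equation}\label{eq:speedup}
\ark\,T\le 2L\,E\Big(\frac NE\Big)^{\kappa_L}.
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:speedup}. If the number of edges is much larger than the number of variables and the depth is small, then linear forms are heavily reused. This expresses $T$ as a sum of large stars, in each of the three directions. In a Kronecker power, stars of the three kinds combine into matrix products, to which a fast algorithm applies.

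Matrix multiplication cannot be accelerated below $n^\omega$, and this gives our main result.

\begin{theorem}\label{th:lower}
Suppose that Hypothesis \ref{hyp} is satisfied. For all $L\ge2$ and $n\ge1$,
\begin{equation}\label{eq:lower}
M_L^\varrho(n)\ge E_L(n)\ge(2L)^{-3/2}\,n^{\omega+(\omega-2)\kappa_L}.
\end{equation}
\end{theorem}

\begin{proof}
Take $N=n^2$ and $E=E_L(n)$. The right side of \eqref{eq:speedup} increases with $L$, so it is also valid for graphs of smaller depth. By \eqref{eq:omega}, $n^\omega\le\ark\,\MM{n}\le2L\,E^{1-\kappa_L}n^{2\kappa_L}$. Therefore
\[
E\ge(2L)^{-1/(1-\kappa_L)}\,n^{\omega+(\omega-2)\kappa_L/(1-\kappa_L)},
\]
and $1\le1/(1-\kappa_L)\le3/2$. The first inequality of \eqref{eq:lower} is \eqref{eq:equiv}.
\end{proof}

Since $\omega_L$ is nonincreasing in $L$, Theorem \ref{th:lower} and Proposition \ref{prop:upper} give \eqref{eq:main} and the following consequence.

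\begin{corollary}
We have $\omega_L\to\omega$ as $L\to\infty$. If $\omega_L=\omega$ for some $L$, then $\omega=2$. If $\omega>2$, the least $L$ with $\omega_L\le\omega+\eta$ is $\Theta(\log(1/\eta))$ as $\eta\to0$.
\end{corollary}

\begin{remark}
The lower bound extends to real arithmetic circuits with sum and product gates of unbounded fan-in. Delete the gates that vanish identically. Near a point where no other gate vanishes, a product equals $\pm\exp\sum\log|\cdot|$. Thus a circuit of depth $d$ with $S$ wires is locally a network with $2d+1$ layers, $O(dS)$ weights and smooth neurons. If it multiplies matrices, formula \eqref{eq:hessian} gives $E_{2d+1}(n)=O(dS)$. Hence arithmetic circuits of bounded depth do not attain the exponent $\omega$ either, unless $\omega=2$.
\end{remark}

For $\varrho=\ReLU^2$, the multipliers of \cite{RB} can be taken exact, without biases, and with weights of absolute value at most $1$. The same recursion applied to other algorithms reaches every exponent above $\omega$, with $O(\log n)$ layers and weights bounded independently of $n$. For such networks we need no assumption on $\omega$.

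\begin{theorem}\label{th:bounded}
Let $K,L\ge2$. There is $c=c(K,L)>0$ with the following property. If $\Phi$ is a $\ReLU^2$-MNN with at most $L$ layers, no biases and weights of absolute value at most $K$, and $\Phi$ multiplies matrices of order $n$ with error zero, then
\[
M(\Phi)\ge c\,n^{\omega+\kappa_L/(8L)} .
\]
\end{theorem}

The proof, in Appendix \ref{app:bounded}, uses Theorem \ref{th:lower} when $\omega$ is not close to $2$, and a version of the bound of Raz \cite{Raz} otherwise.

\section{Matrix Inversion and Parametric PDEs}\label{sec:inv}

Fix $\alpha>0$ and $\delta\in(0,1)$. Following \cite{RB}, we say that $\Phi$ \emph{inverts with error $\varepsilon$} if $\|R(\Phi)(A)-A^{-1}\|_2\le\varepsilon$ for all $A\in\R^{n\times n}$ with $\|I-\alpha A\|_2\le\delta$.

\begin{corollary}\label{cor:inv}
Suppose that Hypothesis \ref{hyp} is satisfied, and let $L\ge2$.
\begin{enumerate}
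\item Let $\beta>\omega_L$, and let $r\geq1$ be an integer with $\alpha\delta^{2^r}/(1-\delta)<\varepsilon$. Some $\varrho$-MNN with at most $rL+1$ layers and $C(L,\beta)\,r\,n^\beta$ weights inverts with error $\varepsilon$.
\item Let $n\ge3$. If $\varepsilon$ is small enough, every $\varrho$-MNN with at most $L$ layers that inverts with error $\varepsilon$ has at least $E_L(\lfloor n/3\rfloor)$ weights.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first statement we use the factorization of the Neumann sum from \cite{RB}. One layer computes $D_0=I-\alpha A$ and $P_0=\alpha I$. Then we iterate
\[
D_{k+1}=D_k^2,\qquad P_{k+1}=P_k+P_kD_k .
\]
This gives $P_r=\alpha\sum_{j<2^r}D_0^j$, which is within $\alpha\delta^{2^r}/(1-\delta)$ of $A^{-1}$. Each step uses two multipliers in parallel and $O(Ln^2)$ further weights. The exact iterates stay in a compact set. The multipliers can be made arbitrarily accurate on a neighbourhood of it without changing the bound on their size, so the total error can be made smaller than $\varepsilon$.

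For the second statement, let $m=\lfloor n/3\rfloor$, and let $A,B\in\R^{m\times m}$ have entries in $[-1,1]$. The matrix
\[
D=\frac\delta m\begin{pmatrix}0&A&0\\0&0&B\\0&0&0\end{pmatrix},
\]
padded with zeros to order $n$, satisfies $\|D\|_2\le\delta$. The inverse of $(I-D)/\alpha$ is $\alpha(I+D+D^2)$, and its block $(1,3)$ is $\alpha(\delta/m)^2AB$. By rescaling weights and changing biases we obtain a multiplier of order $m$ with error at most $\varepsilon m^2/(\alpha\delta^2)$. Proposition \ref{prop:graph} concludes the proof.
\end{proof}

\begin{remark}
For the parametric elliptic problems of \cite{KPRS,RB}, the numbers $\alpha$ and $\delta$ depend only on the constants of continuity and coercivity. Hence $r$ depends neither on the parameter nor on the Galerkin dimension $n$. A single network with at most $4r+1$ layers and $O(rn^{2.791})$ weights inverts all the Galerkin matrices of order $n$.
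\end{remark}

\section{Conclusions}\label{sec:concl}

Subcubic multiplication begins at exactly four layers. If $\omega>2$, the excess $\omega_L-\omega$ is positive for every $L$ and decays exponentially. The two rates in \eqref{eq:main} differ, and we have not determined $\omega_4$.

Two further cases are not settled here. If $\omega=2$ and the weights are unrestricted, Theorem \ref{th:lower} gives no gap. For exact networks, a lower bound over $\R$ of the kind announced in \cite{To} would provide one, since applying $H\otimes H$ to a vector amounts to two matrix products. Also, the tolerance $\varepsilon_0$ is explicit only in Theorem \ref{th:three}. In particular, our lower bounds for $L\ge4$ do not cover networks whose size grows with a moderate accuracy, such as $\ReLU$ networks.

\appendix

\section{Proof of Proposition \ref{prop:graph}}\label{app:graph}

The graph of a network has one vertex for each input, neuron and output, and one edge for each nonzero weight other than a bias. We repeatedly delete the hidden neurons without outgoing edges, which does not change the realization. A graph with $E$ edges then has at most $E$ hidden vertices. An \emph{architecture} is such a graph together with the choice of $\varrho$ or the identity at each hidden vertex.

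\begin{lemma}\label{lm:hessian}
Suppose that Hypothesis \ref{hyp}(a) is satisfied, and fix an architecture whose graph $G$ has depth $L$ and $E\geq1$ edges. There is $J\ge1$ with the following property. If a multiplier of order $n$ with this architecture has error at most $\varepsilon>0$, and $4Jn^6\varepsilon^{1/4}<1$, then some $T\in\TT(G)$ satisfies
\[
|T-\MM{n}|_\infty\le\varepsilon^{1/4}.
\]
If $\varrho$ is piecewise polynomial with finitely many pieces, we can take $J=C(\varrho,L)E^{L-1}$.
\end{lemma}

\begin{proof}
\textbf{Step 1:} The Hessian of a network. Let $F$ be a finite set outside which $\varrho$ is $C^2$. Denote by $s_\nu$ the value of the vertex $\nu$ before activation, as a function of $(A,B)$. Call an input \emph{regular} if, for every $\varrho$-neuron $\nu$, either $s_\nu\notin F$ at that input or $s_\nu$ is constant near it.

By induction on the layers, all the $s_\nu$ are $C^2$ near a regular input, and the regular inputs form an open dense set. For density we use that a continuous function on a ball with values in $F$ is constant. The complement is definable, so it has measure zero.

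At a regular input, label each edge by its weight. Let $\tau_\nu$ and $\lambda_\nu$ be the first and second derivatives of the activation of $\nu$ at $s_\nu$. For a $\varrho$-neuron with $s_\nu\in F$, which is locally constant, take both equal to zero. For $x\in X$ and $y\in Y$, the chain rule gives $\partial_xs_\nu=\pi(x,\nu)$, $\partial_ys_\nu=\pi(y,\nu)$ and
\[
\partial_y\partial_xs_\nu=\sum_{\substack{\mu\to\nu\\ \mu\text{ hidden}}}c_{\mu\nu}\big(\tau_\mu\,\partial_y\partial_xs_\mu+\lambda_\mu\,\pi(x,\mu)\pi(y,\mu)\big).
\]
Solving this recursion, we obtain, with $T$ as in \eqref{eq:T},
\begin{equation}\label{eq:hessian}
\partial_y\partial_xR(\Phi)_z=T(x,y,z).
\end{equation}

\textbf{Step 2:} Choice of the input. Fix $(x,y,z)$ and let $g=R(\Phi)_z-(AB)_z$, so that $|g|\le\varepsilon$ on the cube $(-1,1)^{2n^2}$. Consider the four sets of regular inputs in the cube given by
\[
\Omega_1^\pm=\{\pm\partial_xg>\varepsilon^{1/2}\},\qquad
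\Omega_2^\pm=\{|\partial_xg|\le\varepsilon^{1/2},\ \pm\partial_y\partial_xg>\varepsilon^{1/4}\}.
\]
Intersect $\Omega_1^\pm$ with the lines in the direction $x$, and $\Omega_2^\pm$ with the lines in the direction $y$. These sections form definable families, with the weights, $\varepsilon$ and the line as parameters. Hence each has at most $J$ components, where $J$ depends only on the architecture and on $\varrho$.

By the mean value theorem applied to $g$, a component of the first kind has length at most $2\varepsilon^{1/2}$. Applied to $\partial_xg$, it shows that a component of the second kind has length at most $2\varepsilon^{1/4}$. By Fubini's theorem, each of the four sets occupies a fraction at most $J\varepsilon^{1/4}$ of the cube. There are $n^6$ triples $(x,y,z)$, so some regular input avoids all the sets. At that input, \eqref{eq:hessian} gives the required tensor.

\textbf{Step 3:} Piecewise polynomials. Let $F$ be the set of breakpoints. Split a line into intervals and points on which the input of each $\varrho$-neuron stays in one open piece or at one breakpoint. Once this is done for the earlier layers, each $s_\nu$ in the next layer is a polynomial of bounded degree on each part. Thus every hidden layer multiplies the number of parts by $O(E)$, and there are $O(E^{L-1})$ parts in total.

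On a given part, replace each activation by the corresponding polynomial or constant. This gives a polynomial of bounded degree that equals $g$ on the part, and also on a neighbourhood of each of its regular points. For this polynomial, the inequalities of Step 2 define $O(1)$ subintervals of the part. They cover the section and satisfy the same bounds on their lengths.
\end{proof}

We can now prove Proposition \ref{prop:graph}.

\begin{proof}
There are finitely many architectures of depth at most $L$ with fewer than $E_L(n)$ edges. For each of them, $\MM{n}$ is at a positive distance from $\TT(G)$. Lemma \ref{lm:hessian} therefore bounds their errors away from zero; a network without edges is constant and has error at least $n$. This gives $\varepsilon_0$ and the left inequality of \eqref{eq:equiv}.

Conversely, take a labelled graph with $E$ edges. After repeatedly deleting the hidden vertices without incoming edges, at most $E$ hidden vertices remain. Set
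\[
u_\nu=\sum_x\pi(x,\nu)A_x,\qquad v_\nu=\sum_y\pi(y,\nu)B_y,\qquad
q_\nu=\sum_{\substack{\mu\to\nu\\ \mu\text{ hidden}}}c_{\mu\nu}(\tau_\mu q_\mu+\lambda_\mu u_\mu v_\mu).
\]
Then $q_z=\sum_{x,y}T(x,y,z)A_xB_y$. Moreover, $u_\nu$ and $v_\nu$ are linear combinations of the same quantities at the predecessors of $\nu$. We replace each hidden vertex by three identity neurons, for $u_\nu$, $v_\nu$ and $q_\nu$, and by the four $\varrho$-neurons in
\[
\frac{1}{4h^2\varrho''(t_0)}\sum_{\sigma=\pm1}\Big[\varrho\big(t_0+\sigma h(u_\nu+v_\nu)\big)-\varrho\big(t_0+\sigma h(u_\nu-v_\nu)\big)\Big].
\]
As $h\to0$, this expression tends to $u_\nu v_\nu$ uniformly on the cube, and we use it in place of that product. All seven neurons lie in the layer of $\nu$. Each edge produces at most $2+8+5=15$ weights and each hidden vertex at most $4$ biases, so there are at most $19E$ weights. Choosing first $T$ close to $\MM{n}$ and then $h$ small proves the right inequality of \eqref{eq:equiv}.
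\end{proof}

\section{Proof of Theorem \ref{th:speedup}}\label{app:speedup}

For $\theta\in(0,1)$, the \emph{$\theta$-cost} of a sum of stars of sizes $r_1,r_2,\dots$ is $\sum_ir_i^\theta$. We first obtain decompositions of small cost from the graph.

\begin{lemma}\label{lm:cut}
Let $G,L,E,N$ be as in Theorem \ref{th:speedup}, let $\theta\in(0,1)$ and let $\gamma=1-\theta$. Every $T\in\TT(G)$ is a sum of $X$-stars of $\theta$-cost at most
\[
\Gamma=2L\,E\,(N/E)^{\gamma^{L-1}}.
\]
The same holds with $Y$-stars and with $Z$-stars.
\end{lemma}

\begin{proof}
We delete the isolated hidden vertices, so that $\#V_k\le E$ for $1\le k\le L-1$.

\textbf{Step 1:} Thresholds. Let $\Lambda=(E/N)^{\gamma^{L-1}}\ge1$, and define $h_k\ge1$ by
\[
h_{L-1}=1,\qquad h_k^\gamma=\Lambda h_{k+1}\quad(1\le k\le L-2).
\]
Since $\gamma+\theta=1$, we have $(\Lambda h_k^\theta)^\gamma=\Lambda h_{k+1}^\theta$. Consequently,
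\begin{equation}\label{eq:h1}
\Lambda h_1^\theta=\Lambda^{\gamma^{-(L-2)}}=(E/N)^\gamma .
\end{equation}

\textbf{Step 2:} Marking. Going through the layers $k=L-1,\dots,1$, set for $\mu\in V_k$
\[
f(\mu)=1+\sum_{\substack{\mu\to\nu\\ \nu\text{ hidden and unmarked}}}f(\nu),
\]
and mark $\mu$ if $f(\mu)>h_k$. No vertex of $V_{L-1}$ is marked. Finally, mark all the vertices of $X$, and define $f$ on them by the same formula without the term $1$. Call a path \emph{free} if it ends at a hidden vertex and none of its vertices after the first is marked. Then $f(\mu)$ is the number of free paths that start at $\mu$.

\textbf{Step 3:} Decomposition. Every path from $x\in X$ to a hidden vertex $\nu$ has a last marked vertex. Grouping the paths according to it, we obtain
\[
\pi(x,\nu)=\sum_{\mu\text{ marked}}\pi(x,\mu)\,\pi^*(\mu,\nu),
\]
where $\pi^*(\mu,\nu)$ does not depend on $x$ and vanishes unless a free path goes from $\mu$ to $\nu$. Substituting in \eqref{eq:T},
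\[
T(x,y,z)=\sum_{\mu\text{ marked}}\pi(x,\mu)\,Q_\mu(y,z),\qquad
Q_\mu(y,z)=\sum_{\nu\text{ hidden}}\lambda_\nu\,\pi^*(\mu,\nu)\,\pi(y,\nu)\,\pi(\nu,z).
\]
The matrix $Q_\mu$ has rank at most $f(\mu)$. Thus each nonzero term is an $X$-star of size at most $f(\mu)$.

\textbf{Step 4:} Cost. Let $1\le k\le L-2$. An unmarked vertex of $V_{k+1}$ has $f\le h_{k+1}$, so $\sum_{\mu\in V_k}f(\mu)\le E+Eh_{k+1}\le2Eh_{k+1}$. A marked vertex of $V_k$ has $f^\theta\le fh_k^{-\gamma}$. Hence
\[
\sum_{\mu\in V_k\text{ marked}}f(\mu)^\theta\le\frac{2Eh_{k+1}}{h_k^\gamma}=\frac{2E}{\Lambda}.
\]
For the inputs, $\sum_{x}f(x)\le Eh_1$. H\"older's inequality and \eqref{eq:h1} give
\[
\sum_{x\in X}f(x)^\theta\le N^\gamma(Eh_1)^\theta=E\,(N/E)^\gamma h_1^\theta=\frac E\Lambda .
\]
The total cost is at most $(2L-3)E/\Lambda\le\Gamma$.

The proof for $Y$ is identical. For $Z$, we reverse the edges and decompose $\pi(\nu,z)$ instead.
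\end{proof}

Next, we combine the three decompositions. Their stars may have very different sizes, so we choose the direction adaptively in order to obtain nearly square matrix products.

\begin{lemma}\label{lm:balance}
Let $\omega<\beta<3$ and $\theta=\beta/3$. Let $T$ be a tensor with $\#X,\#Y,\#Z\le N$. Suppose that, in each of the three directions, $T$ is a sum of stars of $\theta$-cost at most $\Gamma$. Then, for all $k\ge1$,
\begin{equation}\label{eq:power}
\rk T^{\otimes k}\le C_\beta N^\beta\,\Gamma^k .
\end{equation}
\end{lemma}

\begin{proof}
We expand the factors one at a time. After $j$ steps, $T^{\otimes k}$ is written as a sum of terms
\[
S_1\otimes\dots\otimes S_j\otimes T^{\otimes(k-j)},
\]
where the $S_i$ are stars. For such a term, let $a$, $b$ and $c$ be the products of the sizes of its $X$-stars, $Y$-stars and $Z$-stars, respectively. We expand its next factor into $X$-stars, $Y$-stars or $Z$-stars according to which of $a,b,c$ is the smallest, breaking ties arbitrarily.

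Initially $a=b=c=1$, and each step multiplies the smallest of them by a number in $[1,N]$. By induction, every term satisfies
\[
\max\{a,b,c\}\le N\min\{a,b,c\}\le N(abc)^{1/3}.
\]
Moreover, expanding a term replaces its value $(abc)^\theta$ by values whose sum is at most $\Gamma(abc)^\theta$. Thus $\sum(abc)^\theta\le\Gamma^k$ after $k$ steps.

Each final term is a restriction of $\langle1,1,a\rangle\otimes\langle b,1,1\rangle\otimes\langle1,c,1\rangle=\langle b,c,a\rangle$. By \eqref{eq:omega}, its rank is at most $C_\beta\max\{a,b,c\}^\beta\le C_\beta N^\beta(abc)^\theta$. Adding these bounds proves \eqref{eq:power}.
\end{proof}

Theorem \ref{th:speedup} follows from the two lemmas.

\begin{proof}
Let $\omega<\beta<3$. By Lemmas \ref{lm:cut} and \ref{lm:balance}, \eqref{eq:power} holds for all $T\in\TT(G)$, and its right side does not depend on the labelling. For fixed $k$, the map $T\mapsto T^{\otimes k}$ is continuous. Hence the same quantity bounds $\brk\,T^{\otimes k}$ for every $T$ in the closure of $\TT(G)$. Taking $k$-th roots and letting $k\to\infty$,
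\[
\ark\,T\le2L\,E\,(N/E)^{(1-\beta/3)^{L-1}} .
\]
We conclude by letting $\beta\downarrow\omega$.
\end{proof}

\section{Proof of Theorem \ref{th:bounded}}\label{app:bounded}

The following lemma is a version of the size--depth trade-off of \cite{Raz}. We prove it because our model is slightly different.

\begin{lemma}\label{lm:raz}
Let $G$ have depth $L\geq2$ and $E$ edges. Suppose that a labelling by numbers of absolute value at most $K\ge1$ gives $T=\MM{n}$. Then $E\ge n^{2+1/(4L)}/(24K^2)$.
\end{lemma}

\begin{proof}
Let $s=12E/n^2\ge1$. Call a vertex \emph{heavy} if more than $s$ edges meet it. There are at most $2E/s=n^2/6$ heavy vertices. Define $\pi'$ and $T'$ like $\pi$ and $T$, using only the paths without heavy vertices.

Let $P_X$ be the orthogonal projection of $\R^X$ onto the orthogonal complement of the vectors $\pi(\cdot,\mu)$ with $\mu$ heavy. Splitting paths at their last heavy vertex shows that $P_X\pi(\cdot,\nu)=P_X\pi'(\cdot,\nu)$ for all hidden $\nu$. Define $P_Y$ in the same way, and $P_Z$ with the edges reversed. Then $P=P_X\otimes P_Y\otimes P_Z$ satisfies $PT=PT'$.

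In each direction, the $n^2$ slices of $\MM{n}$ have disjoint supports and squared norm $n$. Hence each of the three projections removes at most $n\cdot n^2/6$ from $|T|_2^2=n^3$. They commute, so
\[
|T'|_2^2\ge|PT|_2^2\ge n^3/2 .
\]

On the other hand, fix $x\in X$. The terms of $T'(x,\cdot,\cdot)$ correspond to triples of paths, from $x$ to $\nu$, from $Y$ to $\nu$ and from $\nu$ to $Z$, without heavy vertices. There are at most $s^ps^ps^{L-p}\le s^{2L}$ such triples with $\nu\in V_p$. Each contributes a product of at most $4L$ labels. Therefore $\sum_{y,z}|T'(x,y,z)|\le L(K^2s)^{2L}$, and
\[
n^3/2\le|T'|_2^2\le n^2L^2(K^2s)^{4L}.
\]
Since $2L^2\le2^{4L}$, we obtain $2K^2s\ge n^{1/(4L)}$, which is the claim.
\end{proof}

We finish with the proof of Theorem \ref{th:bounded}.

\begin{proof}
As $\Phi$ has no biases, all the functions $s_\nu$ vanish at the origin. They are continuous and the regular inputs are dense, so the open unit cube contains a regular input at which $|s_\nu|\le1$ for all $\nu$. There, $|\tau_\nu|,|\lambda_\nu|\le2\le K$. By \eqref{eq:hessian}, this labelling gives $\MM{n}$. Theorem \ref{th:lower} and Lemma \ref{lm:raz} yield
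\[
M(\Phi)\ge\max\Big\{(2L)^{-3/2}n^{\omega+(\omega-2)\kappa_L},\ \frac{n^{2+1/(4L)}}{24K^2}\Big\}.
\]
If $\omega-2\ge1/(8L)$, the first exponent is at least $\omega+\kappa_L/(8L)$. Otherwise, the second is at least $\omega+1/(8L)$.
\end{proof}

\end{document}
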